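\documentclass{article}

\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hs}{\hat\sigma}

\title{Optimal cop strategy against a known gambler on connected undirected graphs in $O(m+n\log\log n)$ time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic $O(m+n\log\log n)$ time algorithm for the game of Cop vs.\ Gambler on a connected undirected graph with $n$ vertices and $m$ edges. For any gambler distribution known to the cop, it finds the exact optimal expected chase time and an optimal move at every vertex. For these graphs this improves Tsai's $O(m+n\log n)$ bound in the same model, where arithmetic operations and comparisons on reals have unit cost. The time is linear when $m\geq n\log\log n$. No assumption is made on the sizes or the precision of the probabilities.
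\end{abstract}

\section{Introduction}
Komarov and Winkler \cite{kw} introduced the following game on a connected undirected graph $G$ with $n$ vertices and $m$ edges. A gambler announces a probability distribution $(p_v)$ on the vertices, and in every round he appears at an independent sample from it. A cop crosses at most one edge per round and wants to minimize the expected number of rounds until she meets him. They proved that the value of the game is $n$.

Tsai \cite{tsai} studied the cop's best reply to an arbitrary distribution. He computed it for all starting vertices, on directed and undirected graphs, in $O(m+n\log n)$ time by adapting Dijkstra's algorithm. The method was extended to variants of the game in \cite{sqtg}. It settles the vertices in order of expected chase time, and this forces the term $n\log n$. For example, if the center of a star has the largest probability $p_0$, then a leaf $v$ has chase time $1+(1-p_v)/p_0$. Ordering the leaves sorts their probabilities, which takes $\Omega(n\log n)$ operations \cite{benor}.

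For shortest paths with nonnegative real lengths the sorting barrier has been broken, both in undirected \cite{dmsy23} and in directed graphs \cite{dmmsy}. The directed bound is $O(m\sqrt{\log n}+\sqrt{mn\log n\log\log n})$ \cite{dmsy26}, improved to $O(n\sqrt{\log n}(\log\log n)^{1/4})$ for $m=O(n)$ \cite{gz}. That method extends to hyperpaths \cite{hyper} and can plausibly be adapted to the cop, but its bounds contain a factor $\sqrt{\log n}$. For undirected graphs, Pettie and Ramachandran \cite{pr} have an overhead of $n\log\log\rho$, where $\rho$ is the ratio of the extreme lengths. Gholami and Hajiaghayi \cite{gh} recently obtained $O(m+n\log^{(j)}n)$ time for every fixed $j$.

These undirected results are for fixed additive lengths, and we know of no reduction of the cop's problem to them. The cost of passing a vertex $v$ is $1-p_vx$, where $x$ is the chase time at the next vertex. This cost is not known in advance and can be arbitrarily close to zero. Even the order in which a path visits the same vertices changes its value.

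We show that on connected undirected graphs the optimal strategy can be computed in $O(m+n\log\log n)$ time (Theorem \ref{thm:main}). We do not improve Tsai's bound for directed or disconnected graphs. The main new ingredients are an estimate showing that a cost varies by at most a factor of $3$ over a connected set of more probable vertices, and a distortion of the processing order whose mistakes are repaired by at most one more scan of each vertex.

Several other ingredients come from work on shortest paths. Using lengths as slack in Dijkstra's order goes back to Dinitz \cite{dinitz}. Component hierarchies built from spanning trees are due to Thorup \cite{thorup} and Pettie and Ramachandran \cite{pr}, and Hagerup \cite{hagerup} processes strong components in topological order. Attaching all vertices to a few centers appears in \cite{dmsy23}. Our scheduler is a relative of the radix heap \cite{amot}.

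\section{Optimal Cop Strategy}
Throughout, $G$ is connected and undirected. The operations $+,-,\times,/$ and comparison on reals take unit time, as do the usual operations on $O(\log n)$-bit indices. We never round a real number.

Let $N(v)$ consist of $v$ and its neighbors. Let $T(v)$ be the optimal expected chase time, counted from the round in which the cop enters $v$. Put
\[
\ell_v(x)=1-p_vx,\qquad f_v(x)=x+\ell_v(x),\qquad e(v)=\min_{u\in N(v)}T(u).
\]
The optimality equation \cite[Lemma 1]{tsai} says that $T(v)=f_v(e(v))$, and that any $u$ attaining the minimum is an optimal move. So it suffices to compute $T$. The cop may stay at $v$, or walk to a most probable vertex and stay there. With $1/0=\infty$, this gives
\begin{equation}\label{eq:basic}
1\leq e(v)\leq T(v)\leq\min\{1/p_v,2n\}.
\end{equation}
Call $v$ {\it resting} if $e(v)=1/p_v$, and {\it moving} otherwise. A resting vertex has $T(v)=1/p_v$. A moving vertex has $e(v)<T(v)$, and for the analysis we fix a neighbor $\pi(v)$ with $T(\pi(v))=e(v)$. Iterating $\pi$ leads to a resting vertex.

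We may assume $n\geq 2^{10}$. Set
\[
k=\lceil\log_2n\rceil,\qquad K=20k^2\geq2000,\qquad R=K^2.
\]
Note that $n^{O(1)}$ and $R^{O(k)}$ are both bounded by $k^{O(k)}$.

The algorithm sweeps a clock along the axis of chase times. It handles each vertex at some moment in a window, instead of at an exact moment. Section \ref{sec:sched} shows that this is cheap if the windows form $O(n/k)$ families, each gathered around one point and with a limited range of lengths. Section \ref{sec:pre} attaches each vertex to one of $O(n/k)$ roots $r$. Roughly, if $T(r)$ is well below $1/p_r$, then the window of the vertex belongs to a family around $T(r)$. Otherwise the window can be predicted. The predicted lengths may have too many orders of magnitude, so we magnify some windows until they fit into few families. Section \ref{sec:alg} shows that this causes a premature scan only when the family around $T(r)$ can take a second one.

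\subsection{$O(m+n\log\log n)$ Preprocessing}
\label{sec:pre}

\paragraph{Units.}
Write $u\prec v$, and call $u$ {\it smaller} than $v$, if $p_u>p_v$, with ties broken by index. Then $\ell_u(x)\leq\ell_v(x)$ for $x\geq0$. Let $C_v$ be the component of $v$ in the subgraph induced by $\{u:u\preceq v\}$. Call $v$ {\it major} if $|C_v|\geq k$, and {\it minor} otherwise.

A {\it pool} is a component of the subgraph induced by the minor vertices. If $a$ is the largest vertex of a pool, then every vertex of $C_a$ is minor, so the pool equals $C_a$. Hence a pool has fewer than $k$ vertices, and all its neighbors are major and larger than $a$.

A {\it unit} is a pool or a single major vertex. The {\it head} $h(U)$ of a pool $U$ is its smallest neighbor, and $h(\{v\})=v$ for a major vertex $v$. For adjacent units write $U<V$ if $V=\{v\}$ is major and all vertices of $U$ are smaller than $v$. Any two adjacent units are comparable in this way. We have $U\subseteq C_{h(U)}$, and $U<\{v\}$ implies $C_{h(U)}\subseteq C_v$.

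\paragraph{Roots.}
If a major vertex $v$ has a unit $U<\{v\}$ with $h(U)\neq v$, choose one such $h(U)$ as the parent of $v$. This gives a forest on the major vertices. The {\it roots} are the major vertices without a parent, together with those whose depth lies in the least populated residue class modulo $k$. Let $r(U)$ be the nearest root among $h(U)$ and its ancestors. It is also called the root of every vertex of $U$.

\paragraph{Nodes and scales.}
Give each edge its larger endpoint as its weight. Contract the vertices with the same root, and run Kruskal's algorithm on the result. The sets of roots that occur as components during this run are the {\it nodes}. They form a binary tree under inclusion. Let $z_X$ be the weight of the edge that created the node $X$, and let $z_{\{r\}}=r$.

For a major vertex $v$, define $X_v$ recursively as the least node that contains $r(\{v\})$ and all $X_{h(U)}$ with $U<\{v\}$ and $h(U)\neq v$. For vertices $v$, nodes $X$ and units $U$ put
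\begin{gather*}
s_v=\min\{1/p_v,3n\},\qquad c_X=\min_{r\in X}s_r,\qquad w_X=s_{z_X}-c_X,\\
X_U=X_{h(U)},\qquad \ell_U=\ell_{h(U)},\qquad s_U=s_{r(U)},\qquad \sigma_U=\ell_U(c_{X_U}).
\end{gather*}
We call $\sigma_U$ the {\it scale} of $U$. The {\it gain} of a root is $g_r=s_r-T(r)\geq0$, and $g_U=g_{r(U)}$. Gains are used only in the analysis.

\paragraph{Pieces.}
Form a digraph on the units, with an arc $V\to U$ whenever $U$ and $V$ are adjacent and $0<\sigma_U\leq R\sigma_V$. Lemma \ref{lem:pieces} below partitions the units into strongly connected {\it pieces}, each with fewer than $k$ units. It also finds disjoint directed cycles of pieces, called {\it rings}, each with at least $k$ units, such that the pieces outside the rings form an acyclic digraph.

Let $a_P$ and $b_P$ be the least and the greatest scale in a piece $P$. Then $b_P\leq R^{|P|-1}a_P$, where $|P|$ counts units. Adjacent units have nested nodes and $P$ is connected, so one of the nodes $X_U$ with $U\in P$ contains all the others. Call it $X_P$, and write $c_P,w_P$ for $c_{X_P},w_{X_P}$.

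Each piece gets a factor $\kappa_P\geq1$, and we write $\hs_U=\kappa_P\sigma_U$ for $U\in P$. If $P$ is on a ring or $w_P\geq a_P/R^3$, then $\kappa_P=1$. The other pieces are treated in topological order, with
\begin{equation}\label{eq:kappa}
\kappa_P=\max\Bigl\{1,\ \min\Bigl\{\frac1{b_P},\ \min_{V\to U}\frac{\hs_V}{R\sigma_U}\Bigr\}\Bigr\},
\end{equation}
where the inner minimum is over the arcs with $V\notin P$ and $U\in P$. We call $P$ {\it stretched} if $\kappa_P>1$. A stretched piece has $w_P<a_P/R^3$.

\subsubsection{Analysis}

\begin{lemma}\label{lem:roots}
There are at most $2n/k$ roots. Each vertex of a unit $U$ is joined to $r(U)$ by a path of at most $k^2-1$ edges in $C_{h(U)}$. For each node $X$, the vertex $z_X$ is major and $X\subseteq C_{z_X}$. For each unit $U$ we have $z_{X_U}\preceq h(U)$ and $X_U\subseteq C_{h(U)}$.
\end{lemma}
\begin{proof}
If a major vertex $v$ has no parent, then $C_v$ consists of $v$ and the pools with head $v$. These sets are disjoint and have at least $k$ vertices each. The residue class adds at most $n/k$ further roots. A vertex reaches the head of its unit within $k-1$ edges. It then reaches its root by at most $k-1$ parent steps of at most $k$ edges each, without leaving $C_{h(U)}$.

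An edge between vertices with different roots joins units $U<\{v\}$. Its weight is the major vertex $v$, and both roots lie in $C_v$. Hence $X\subseteq C_{z_X}$. Conversely, roots that lie in a common set $C_v$ are in one component once Kruskal's algorithm has handled the weights $\preceq v$. The least node $X$ containing them therefore has $z_X\preceq v$, and so $X\subseteq C_v$. The last assertion follows by induction along $\prec$.
\end{proof}

\begin{lemma}\label{lem:build}
The units, roots, nodes and scales can be computed in $O(m+n\log k)$ time.
\end{lemma}
\begin{proof}
Compute a minimum spanning tree of $G$ for the weights above. The algorithm of Fredman and Tarjan \cite{ft} takes linear time when $m\geq n\log\log n$, and hence $O(m+n\log k)$ time in general. The sets $C_v$ are the same in the tree as in $G$, so we find the major vertices in the tree.

We maintain disjoint {\it open} sets $C_a$ with $a$ minor. Each keeps its leaving edges in a mergeable heap, keyed by the outer endpoint. When it is created, it sends a signal along its least leaving edge. A vertex $v$ is decided once it has received a signal along every edge from a smaller neighbor. If all these signals came from open sets, of total size less than $k-1$, then $v$ is minor, and we merge these sets and $v$ into the open set $C_v$. Otherwise $v$ is major. It then sends the signal ``large'' to its larger neighbors. The open sets that signaled $v$ are closed, and they send ``large'' along their other leaving edges.

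A signal along $uv$ from an open set identifies the component of $u$ among the vertices smaller than $v$. The signal ``large'' certifies that this component has at least $k$ vertices. So the decisions are correct. If the smallest undecided vertex lacked a signal, it would be adjacent to an open set that signaled a smaller vertex. That vertex is decided and has merged or closed the set, a contradiction. So every vertex is decided.

An open set has fewer than $k$ vertices. It therefore suffices to insert, for each vertex, only its $k$ least edges to larger neighbors, found by linear-time selection. Then the heaps have size at most $k^2$, and the $O(n)$ heap operations cost $O(n\log k)$.

Pools, heads and roots now take $O(m)$ time. A minimum spanning tree of the contracted graph can be found and sorted in $O(m+(n/k)\log n)=O(m)$ time \cite{ft}, and it gives the nodes. The nodes $X_v$ are computed in a topological order of their recursion by $O(m)$ lowest common ancestor queries, each in constant time \cite{ht}.
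\end{proof}

The next lemma is what replaces fixed lengths.

\begin{lemma}\label{lem:three}
Let $z$ be major and $x,y\in\{e(u),T(u):u\in C_z\}$. Then $0\leq\ell_z(x)\leq3\ell_z(y)$.
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $x\leq1/p_z$. It remains to treat $x=e(u)$ and $y=T(u')$, since $\ell_z$ is nonincreasing. Take a path in $C_z$ from $u$ to $u'$, with $j\leq|C_z|$ vertices. The optimality equation along it gives $T(u')\leq f_z^j(e(u))$. Since $\ell_z\circ f_z=(1-p_z)\ell_z$, we get $\ell_z(y)\geq(1-p_z)^j\ell_z(x)$. Every vertex of $C_z$ has probability at least $p_z$, so $p_z\leq1/|C_z|$. As $|C_z|\geq6$, it follows that $(1-p_z)^j\geq1/3$.
\end{proof}

For a vertex $v$ in a unit $U$, write $\lambda_v=\ell_U(e(v))$. It is positive if $v$ is moving.

\begin{lemma}\label{lem:est}
Let $U$ be a unit, $v\in U$, and $X$ a node.
\begin{enumerate}
\item[(a)] We have $s_r\in[c_X,c_X+w_X]$ for $r\in X$, and $0\leq w_{X_U}/(3n)\leq\sigma_U\leq1$. If $U<V$, then $X_U\subseteq X_V$ and $\sigma_U\leq\sigma_V$.
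\item[(b)] $\max\{\sigma_U/3,\ g_U/(9n)\}\leq\lambda_v\leq3(\sigma_U+g_U)$.
\item[(c)] $|e(v)-T(r(U))|\leq(3k^2-2)\lambda_v$.
\item[(d)] $s_U-\frac K2(\sigma_U+g_U)\leq e(v)-\lambda_v$ and $T(v)\leq s_U+K\sigma_U$.
\item[(e)] $g_{r'}\leq3(g_r+w_X)$ for all $r,r'\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $h=h(U)$ and $c=c_{X_U}$.

(a) The numbers $s_u$ are nondecreasing along $\prec$. Lemma \ref{lem:roots} thus gives the first claim and $s_h\geq c+w_{X_U}$. Hence $\sigma_U\geq1-c/s_h\geq w_{X_U}/(3n)$. The rest follows from the definitions.

(b) Let $r=r(U)$, and let $r'\in X_U$ have $s_{r'}=c$. Both lie in $C_h$. We have $\ell_h(T(r'))\geq\ell_h(c)=\sigma_U$ and
\[
\frac{g_U}{3n}\leq1-\frac{T(r)}{s_r}\leq\ell_h(T(r))=\ell_h(s_r)+p_hg_U\leq\sigma_U+g_U.
\]
Now apply Lemma \ref{lem:three} with $z=h$.

(c) Adjacent vertices $u,u'\in C_h$ satisfy $T(u')-T(u)\leq\ell_h(T(u))\leq3\lambda_v$. Sum along the path of Lemma \ref{lem:roots}, and use $0\leq T(v)-e(v)\leq\lambda_v$.

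(d) By (b) and (c), $e(v)-\lambda_v\geq s_U-g_U-9k^2(\sigma_U+g_U)$. If the same path has $j$ edges, then $T(v)\leq f_h^j(s_U)\leq s_U+j\ell_h(s_U)\leq s_U+k^2\sigma_U$.

(e) Let $z=z_X$. Then $s_z-T(r')\leq3(s_z-T(r))$. This is Lemma \ref{lem:three} if $s_z=1/p_z$, and otherwise both differences lie in $[n,3n]$. Finally, $s_{r'}\leq s_z\leq s_r+w_X$.
\end{proof}

\begin{lemma}\label{lem:pieces}
Pieces and rings as described above exist. They can be computed, together with the factors $\kappa_P$, in $O(m+n\log k)$ time.
\end{lemma}
\begin{proof}
We truncate the path-based search for strong components \cite{gabow}. Keep a stack of disjoint strongly connected sets, each with fewer than $k$ units and with an arc to the next. If the stack is empty, push an unvisited unit. Otherwise examine a new arc out of the top set. Ignore it if it ends in that set or in a removed unit. If it ends in an unvisited unit, push that unit.

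If it ends lower in the stack, the sets from there to the top form a cycle. Merge them if they have fewer than $k$ units in total. Otherwise remove them as the pieces of a ring.

When the top set has no new arc, remove it as a piece. All arcs leaving it lead to pieces removed earlier, so the pieces outside the rings form an acyclic digraph. Merging by relabeling the smaller set costs $O(n\log k)$ in total, and everything else is linear.
\end{proof}

By Lemma \ref{lem:est}(a), if two adjacent units have different scales, then the one with the greater scale is a major vertex and its node contains the node of the other. We use this without further comment.

\begin{lemma}\label{lem:far}
Let $U\in P$ and $V\in Q$ be adjacent units, where $P$ is a stretched piece and $Q\neq P$. Then either $\sigma_U>R\sigma_V$, or
\[
\sigma_V>R\sigma_U,\qquad \hs_V\geq R\hs_U,\qquad (\kappa_Q-1)|c_P-c_Q|\leq\hs_V/R^3.
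\]
In the second case, if $Q$ is stretched, then $|c_P-c_Q|\leq\sigma_V/R^3$.
\end{lemma}
\begin{proof}
Suppose $\sigma_U\leq R\sigma_V$. Then $V\to U$ is an arc, and \eqref{eq:kappa} gives $\hs_V\geq R\hs_U$. If $Q$ is on a ring, then $\sigma_V=\hs_V>R\sigma_U$. Otherwise acyclicity excludes the arc $U\to V$, and again $\sigma_V>R\sigma_U$. The number $s_U$ lies in both $[c_P,c_P+w_P]$ and $[c_Q,c_Q+w_Q]$. If $Q$ is stretched, then $w_P$ and $w_Q$ are both at most $\sigma_V/R^3$. If it is not, then $\kappa_Q-1=0$.
\end{proof}

\begin{lemma}\label{lem:groups}
In $O(n)$ further time, the units of positive scale can be divided into $O(n/k)$ {\it groups} with the following property. For each group there are $y$ and $\beta>0$ such that all its units satisfy $\beta\leq\hs_U\leq k^{O(k)}\beta$ and $|s_U-y|\leq\hs_U$.
\end{lemma}
\begin{proof}
Call pairs $(y,b)$ and $(y',b')$ with $b,b'>0$ {\it close} if $b/b'$, $b'/b$ and $|y-y'|/b$ are at most $k^{O(k)}$. This relation is symmetric and survives a bounded number of compositions. All hidden constants below are absolute. The pair of a unit $U$ is $(s_U,\hs_U)$. Adjacent units have $|s_U-s_V|\leq3n\max\{\hs_U,\hs_V\}$ by Lemma \ref{lem:est}(a). So if the values $\hs$ on a connected set of units agree up to a factor $k^{O(k)}$, then all its pairs are close. This applies to each piece with $a_P>0$.

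We first choose $O(n/k)$ pairs, the {\it seeds}, and assign to each such piece $P$ a seed close to its pairs. Use the first of the following cases that applies.
\begin{enumerate}
\item $P$ is on a ring, which has $q\geq k$ units. From one piece $Q$ to the next piece $Q'$ we have $b_{Q'}\leq R^{|Q'|}b_Q$. So the total variation of $\log_Rb_Q$ around the ring is at most $2q$. Cut the ring greedily into at most $1+2q/k\leq3q/k$ segments, in each of which $b_Q$ stays within a factor $R^k$ of its first value. Take one pair from each segment as its seed.
\item $w_P\geq a_P/R^3$. Also $w_P\leq3nb_P$ and $\kappa_P=1$, so the seed $(c_P,w_P)$ will do. There is at most one such seed per node.
\item The minimum in \eqref{eq:kappa} is $1/b_P$. Then $\kappa_Pb_P=1$, and we use the seed $(0,1)$.
\item The minimum is attained by an arc $V\to U$. Then $\hs_U=\max\{\sigma_U,\hs_V/R\}$ is within a factor $R$ of $\hs_V$. Make the piece of $V$ the parent of $P$.
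\end{enumerate}
The last case defines a forest whose top pieces already have seeds. Go through it from the leaves upward. Whenever the remaining subtree of a piece has at least $k$ units, detach it and give that piece one of its own pairs as seed. This adds at most $n/k$ seeds. Every piece now uses the seed at the top of its tree. The path to the top has fewer than $2k$ units, so $\hs$ varies along it by a factor at most $R^{2k}$, as required.

Fix $B=k^{O(k)}$ with $B\geq n$, such that a unit with seed $(y,b)$ has $b/B\leq\hs_U\leq Bb$ and $|s_U-y|\leq Bb$. Sort the seeds by $b$ and divide them greedily into bands $[\beta_j,B\beta_j)$ with $\beta_{j+1}\geq B\beta_j$. A unit belongs to the band of its seed, so $\beta_j/B\leq\hs_U\leq B^2\beta_j$. Sort the roots by $s_r$, and radix sort the units by band and then by the rank of their root. These sorts take $O(n)$ time.

In band $j$, cut the list wherever consecutive values $s_U$ differ by more than $\beta_j/(nB)$. The parts are the groups. Within a group the values $s_U$ differ by at most $\beta_j/B\leq\hs_U$.

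It remains to count the cuts. Jumps of more than $2B^2\beta_j$ divide the band into parts with disjoint sets of seeds, so there are $O(n/k)$ such jumps over all bands. Every other cut spans a gap between consecutive roots whose length is in $(\beta_j/(n^2B),\,2B^2\beta_j]$. Each of the $O(n/k)$ gaps has such a length for $O(1)$ bands, and it is spanned at most once per band.
\end{proof}

\subsection{Scheduler}
\label{sec:sched}
The scheduler keeps a clock $\tau$, initially $-\infty$, and a set of {\it jobs}. Each job belongs to a {\it family} and has a closed interval of positive length as its {\it window}. The right end of the window is its {\it deadline}. There are three operations.
\begin{itemize}
\item \textsc{Insert} adds a job with deadline at least $\tau$.
\item \textsc{Advance} replaces the window of a job. The deadline decreases by some $\varepsilon\geq0$ but stays at least $\tau$, and the length increases by at most $\varepsilon$.
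\item \textsc{Run}, called when there is a job, may move the clock forward but not past any deadline. It removes and returns a job whose window contains the clock.
\end{itemize}
The scheduler knows two numbers $A=k^{O(1)}$ and $L=k^{O(k)}$, both at least $1$. A family is {\it compact} if there are $y$ and $\beta>0$ such that each of its jobs, when it is run, has a window of some length $\lambda\in[\beta,L\beta]$ contained in $[y-A\lambda,y+A\lambda]$. The scheduler does not know $y$ or $\beta$.

Divide the jobs of each family, in order of insertion, into {\it batches} of $k$ jobs. A batch keeps its jobs in a Fibonacci heap \cite{ft} by deadline. Its {\it first job} is one with the least deadline $D$, and $D=\infty$ if it is empty. A batch is either in a global Fibonacci heap with key $D$, where it starts, or {\it ready}, or {\it parked} at an {\it alarm}. Alarms are real numbers, kept in a sorted linked list and in a level-linked $(2,4)$-tree. The tree supports searches in logarithmic time and updates at known positions in $O(1)$ amortized time \cite{hm}.

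To {\it find an alarm for $\delta$} means to take an alarm in $[\tau+\delta/2,\tau+\delta]$, or to create one at $\tau+3\delta/4$ if there is none. Each batch outside the global heap has a {\it step} $\delta>0$. To park it, find an alarm for $\delta$ and attach the batch to it. Also find an alarm for $4\delta$, and keep a pointer to it as the batch's {\it finger}. The first parking after leaving the global heap searches the tree. Later ones walk along the list from the previous finger.

If \textsc{Insert} or \textsc{Advance} brings the value $D$ of a parked batch below its alarm, the batch becomes ready. We call this a {\it forced} wake-up. \textsc{Run} repeats the following until it returns.
\begin{enumerate}
\item If some batch is ready, take one. If the window of its first job contains $\tau$, remove and return that job, and leave the batch ready. Otherwise, if $\tau$ is past the batch's expiry time, put it back into the global heap. Otherwise set $\delta=\min\{2\delta,D-\tau\}$ and park it.
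\item If no batch is ready, move $\tau$ to the first alarm or the least key of the global heap, whichever is earlier. In the first case, delete the alarm and make its batches ready. In the second case, extract that batch and make it ready. If the window of its first job has length $\lambda_0$, give it the step $\lambda_0$ and the expiry time $\tau+2AL\lambda_0$.
\end{enumerate}

\subsubsection{Analysis}

\begin{lemma}\label{lem:sched}
The scheduler performs the three operations correctly. Suppose it receives $n^{O(1)}$ operations on $O(n)$ jobs, all of which are eventually run, and that the jobs form $O(n/k)$ compact families. Then it takes $O(n\log k)$ time in total, plus $O(1)$ per operation.
\end{lemma}
\begin{proof}
The alarm of a parked batch is at most its $D$, and the clock moves only when no batch is ready. So the clock passes no deadline. During one call of \textsc{Run}, all steps stay at least as large as the least of the current steps and window lengths. Hence the call terminates.

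There are $O(n/k)$ batches. When a batch is extracted at time $\tau_0$, its first job is run at once, so $\beta\leq\lambda_0\leq L\beta$ and $|\tau_0-y|\leq A\lambda_0$. All jobs of its family are run by time $y+AL\beta$, which is at most the expiry time. So each batch is extracted only once, and it is parked only at times with $|\tau-y|\leq3AL^2\beta$. The heaps and the tree searches therefore cost $O(n\log k)$, plus $O(1)$ per operation. Deleting an alarm is charged to the parking that created it.

Any two alarms $\theta<\theta'$ satisfy $\theta'-\tau\geq\frac43(\theta-\tau)$. This holds when the younger one is created, and it persists as $\tau$ grows. When a batch with step $\delta$ is parked again, its finger lies between $\tau+\delta$ and $\tau+4\delta$. So parking it with the new step $\delta'$ costs $O(1+|\log(\delta'/\delta)|)$. It suffices to show that these costs sum to $O(k\log k)$ for each batch, plus $O(1)$ per forced wake-up.

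Fix a batch and let $\Phi(\tau)=\max\{\beta,|\tau-y|\}$. We claim that at each parking the new step satisfies
\begin{equation}\label{eq:step}
\delta\geq\Phi(\tau)/(3A).
\end{equation}
Suppose the batch is nonempty. The window of its first job starts after $\tau$, so it is shorter than $D-\tau$. Let $D^*\in[\tau,D]$ and $\lambda$ be the deadline and the length of this job when it is run. The rule for \textsc{Advance} gives $\beta\leq\lambda\leq2(D-\tau)$. Moreover $|\tau-y|\leq D^*-\tau+A\lambda\leq3A(D-\tau)$. Thus $D-\tau\geq\Phi(\tau)/(3A)$, and this also holds for an empty batch. The initial step satisfies \eqref{eq:step}. Until the next parking $\Phi$ grows by at most the old step, so twice the old step satisfies \eqref{eq:step} as well. The claim follows.

The runs of the batch's jobs divide its parkings into at most $k$ {\it epochs}. Within an epoch $D$ does not increase. Call a parking a {\it doubling} if it doubles the step. A parking that is not a doubling sets $\delta=D-\tau$, so the doublings form an initial segment of the epoch. Let them occur at times $\tau_1,\tau_2,\ldots$ with steps $\delta_i=2^{i-1}\delta_1$. No forced wake-up lies between two of them. Hence $\tau_{i+1}-\tau_i\in[\delta_i/2,\delta_i]$, and $\tau_i-\tau_1\in[\delta_i/4,\delta_i]$ for $i\geq2$.

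If $2^{i-1}\geq24A$, then \eqref{eq:step} gives $\delta_i\geq8\Phi(\tau_1)$, and so $\beta\leq\tau_i-y\leq2\delta_i$. If another doubling follows, then $\tau_{i+1}-y\geq\frac54(\tau_i-y)$. Since $\tau-y$ never decreases and is at most $3AL^2\beta$, this happens $O(\log(2AL))$ times over all epochs. So there are $O(k\log(2A)+\log(2L))=O(k\log k)$ doublings.

Any other parking that is not the first of its epoch does not increase the step. It either follows a forced wake-up or at least halves the step. The total increase of $\log_2\delta$ is therefore $O(k\log k)$. By \eqref{eq:step}, the total decrease exceeds this by at most $\log_2(3AL)$. This bounds both the number of halvings and the sum of the terms $|\log(\delta'/\delta)|$.
\end{proof}

\subsection{$O(m+n\log\log n)$ Algorithm}
\label{sec:alg}
The algorithm keeps an upper bound $t(v)$ on $T(v)$, and a {\it label} $d(v)$ that is an upper bound on $e(v)$. A number $x\geq1$ is {\it admissible} for a vertex $v$ in a unit $U$ if
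\[
x<1/p_v,\qquad x\leq s_U+K\sigma_U,\qquad \ell_U(x)\geq\sigma_U/3.
\]
Then $\ell_U(x)\geq\ell_v(x)>0$. By Lemma \ref{lem:est}, $e(v)$ is admissible for every moving vertex $v$.

Let $P$ be the piece of $U$. Put $\mu_U(x)=x$ if $U$ is a pool, and $\mu_U(x)=x+\ell_U(x)/2$ otherwise. Call $x$ {\it early} if $\mu_U(x)\leq c_P$, and {\it late} otherwise. Define
\begin{align*}
I_U(x)=[\alpha_U(x),\omega_U(x)]&=
\begin{cases}
[\mu_U(x)-\ell_U(x)/5,\ \mu_U(x)]&\text{if $x$ is early,}\\
[\mu_U(x),\ \mu_U(x)+\ell_U(x)/5]&\text{if $x$ is late,}
\end{cases}\\
\phi_U(\theta)&=c_P+\kappa_P(\theta-c_P).
\end{align*}
Both $\alpha_U$ and $\omega_U$ are increasing on admissible numbers. If $x$ decreases by $\varepsilon$, then $\omega_U(x)$ decreases by at least $0.3\varepsilon$, and $I_U(x)$ grows in length by at most $0.2\varepsilon$. So the rule on lengths for \textsc{Advance} will be obeyed.

A vertex is {\it pending} if it has received a label with which it has not yet been scanned. Each unit with a pending vertex has one {\it current job}. This job is either {\it planned}, and then its family is the group of $U$ from Lemma \ref{lem:groups}, or {\it ordinary}, and then its family is named by the root $r(U)$. The jobs are maintained by the following procedure.

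\paragraph{\textsc{Schedule}$(U)$.}
If $U$ has no pending vertex, do nothing. Otherwise let $v$ be a pending vertex of $U$ with the least label $x$. Suppose that $U$ has no ordinary current job, and that
\begin{equation}\label{eq:tests}
x\geq s_U-K\sigma_U,\qquad \phi_U(\omega_U(x))\geq\tau,\qquad\text{$v$ has never been scanned.}
\end{equation}
Then $U$ gets a planned job with window $\phi_U(I_U(x))$. In every other case $U$ gets an ordinary job with window $I_U(x)$. If the current job is already of the required kind, use \textsc{Advance}. Otherwise \textsc{Insert} a new current job. A planned job replaced in this way stays in the scheduler, and is ignored when it is run. We call $v$ and $x$ the vertex and the label of the current job.

\begin{algorithm}[ht]
\begin{algorithmic}
\Procedure{Offer}{$u$}
  \ForAll{$v\in N(u)$}
    \If{$t(u)<d(v)$ and $t(u)$ is admissible for $v$}
      \State $d(v)=t(u)$, and $v$ becomes pending
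    \EndIf
  \EndFor
\EndProcedure
\Statex
\State carry out the preprocessing of Section \ref{sec:pre}
\State set $t(v)=1/p_v$ and $d(v)=\infty$ for every vertex $v$
\State call \textsc{Offer} on every vertex, then \textsc{Schedule} on every unit
\While{the scheduler holds a job}
  \State $J=\textsc{Run}()$
  \If{$J$ was the current job of a unit $U$, with vertex $v$}
    \State $t(v)=f_v(d(v))$, and $v$ is no longer pending \Comment{$v$ is scanned}
    \State \textsc{Offer}$(v)$
    \State call \textsc{Schedule} on $U$ and on every unit where a label changed
  \EndIf
\EndWhile
\State for every $v$, output $t(v)$ and a vertex of $N(v)$ that minimizes $t$
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis}
We begin with two observations on an admissible label $x$ in a unit $U\in P$. If $x$ passes the first test in \eqref{eq:tests}, then $|x-s_U|\leq K\sigma_U$. Since $\ell_U(s_U)\leq\sigma_U$, we get
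\begin{equation}\label{eq:range}
0<\ell_U(x)\leq(K+1)\sigma_U,\qquad |\theta-s_U|\leq(2K+1)\sigma_U\ \text{ for }\theta\in I_U(x).
\end{equation}
In particular $\sigma_U>0$, so $U$ has a group.

Next, in a stretched piece every late label passes the first test. Indeed $p_{h(U)}\leq1/k$ and $0\leq c_{X_U}-c_P\leq\sigma_U$. So $\ell_U(c_P-\sigma_U)\leq2\sigma_U$, and $\mu_U(c_P-\sigma_U)\leq c_P$. A late label therefore exceeds $c_P-\sigma_U\geq s_U-2\sigma_U$.

For a stretched piece $P$ put
\[
\gamma_P=w_P+\max_{r\in X_P}g_r,\qquad \eta_P=c_P-R\gamma_P.
\]
Lemma \ref{lem:est}(e) gives
\begin{equation}\label{eq:gamma}
\gamma_P\leq4w_P+3g_r\quad\text{for every }r\in X_P.
\end{equation}
Call a unit $U\in P$ {\it exposed} if $P$ is stretched and $\sigma_U<15R\gamma_P$. For every unit $U\in P$ define
\[
\chi_U(\theta)=
\begin{cases}
\theta&\text{if $U$ is exposed and $\eta_P<\theta\leq c_P$,}\\
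\phi_U(\theta)&\text{otherwise,}
\end{cases}
\]
and $\psi_U(\theta)=\max\{\theta,\phi_U(\theta)\}$. These functions are strictly increasing, and $\phi_U\leq\chi_U\leq\psi_U$. All three are the identity if $P$ is not stretched. The function $\chi_U$ is unknown to the algorithm, but it describes when the vertices of $U$ become correct.

For a moving vertex $v\in U$, write $\alpha_v=\alpha_U(e(v))$ and $\omega_v=\omega_U(e(v))$.

\begin{lemma}\label{lem:order}
Let $v$ and $u=\pi(v)$ be moving vertices in different units $V$ and $U$. Then $\chi_U(\omega_u)<\chi_V(\alpha_v)$.
\end{lemma}
\begin{proof}
Let $P$ be the piece of $V$, let $Q$ be the piece of $U$, and put $y=T(u)=e(v)$. If $u$ is major, then $\omega_u\leq y-0.3\lambda_u\leq y-\sigma_U/10$. If $v$ is major, then $\alpha_v\geq y+0.3\lambda_v\geq y+\sigma_V/10$.

{\it Step 1: $\omega_u<\alpha_v$.} This is clear if both vertices are major. If $V$ is a pool, then $h(V)\preceq u$, so $\lambda_v\leq\ell_u(y)\leq\lambda_u$. Hence $\alpha_v\geq y-0.2\lambda_u>\omega_u$. If $U$ is a pool, then $h(U)\preceq v$, and
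\[
\omega_u\leq e(u)+0.2\,\ell_U(e(u))\leq y+0.2\,\ell_U(y)\leq y+0.2\lambda_v<\alpha_v.
\]

{\it Step 2: $\psi_U(\omega_u)<\psi_V(\alpha_v)$.} This follows from Step 1 if $P=Q$ or $\psi_U(\omega_u)=\omega_u$. So assume that $Q\neq P$ is stretched and $\omega_u>c_Q$. Then $e(u)$ is late, and $y\geq\mu_U(e(u))>c_Q$. We apply Lemma \ref{lem:far} to the stretched piece $Q$.

If $\sigma_U>R\sigma_V$, then $u$ is major, so $y=\mu_U(e(u))+\lambda_u/2>c_Q+\sigma_U/6$. But $r(V)\in X_Q$, so Lemma \ref{lem:est}(d) gives $y\leq c_Q+w_Q+K\sigma_V\leq c_Q+2\sigma_U/K$. This is a contradiction.

Hence $\sigma_V>R\sigma_U$, the vertex $v$ is major, and $\alpha_v>c_Q+\sigma_V/10$. By Lemma \ref{lem:far},
\[
\phi_V(\alpha_v)=c_Q+\kappa_P(\alpha_v-c_Q)+(\kappa_P-1)(c_Q-c_P)\geq c_Q+\hs_V/11.
\]
Since $e(u)$ is late, \eqref{eq:range} applies to it. So $\psi_U(\omega_u)\leq c_Q+3K\hs_U\leq c_Q+3\hs_V/K$, which completes the step.

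{\it Step 3.} If $\chi_V(\alpha_v)=\psi_V(\alpha_v)$, the lemma follows from Step 2. Otherwise $P$ is stretched, $e(v)$ is early, and $\alpha_v\leq\eta_P$. For exposed $V$ the last inequality follows from the definition of $\chi_V$. For other $V$ it follows from $\alpha_v\leq c_P-\lambda_v/5\leq c_P-\sigma_V/15$. By Lemma \ref{lem:est}(d), $R\gamma_P\leq c_P-\alpha_v\leq\frac K2(\sigma_V+\gamma_P)$. Therefore
\begin{equation}\label{eq:calm}
\gamma_P\leq\sigma_V/K,\qquad \chi_V(\alpha_v)=\phi_V(\alpha_v)\geq c_P-K\hs_V.
\end{equation}
If $Q=P$, then $\omega_u<\alpha_v\leq\eta_P$, so $\chi_U(\omega_u)=\phi_V(\omega_u)<\phi_V(\alpha_v)$. If $Q\neq P$, we apply Lemma \ref{lem:far} to the stretched piece $P$.

If $\sigma_V>R\sigma_U$, then $v$ is major and $r(U)\in X_P$. Lemma \ref{lem:est}(d) for $u$ gives
\[
\alpha_v\geq c_P-\tfrac K2(\sigma_U+\gamma_P)+\sigma_V/10>c_P-\tfrac K2\gamma_P\geq\eta_P,
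\]
a contradiction. Hence $\sigma_U>R\sigma_V$, the vertex $u$ is major, and
\[
\omega_u\leq c_P+w_P+K\sigma_V-\sigma_U/10\leq c_P-\sigma_U/11.
\]
Expanding $\phi_U$ around $c_P$ as in Step 2, we obtain
\[
\phi_U(\omega_u)\leq c_P-\hs_U/12<c_P-K\hs_V.
\]
By \eqref{eq:calm} it remains to show that $\chi_U(\omega_u)=\phi_U(\omega_u)$. This is clear unless $Q$ is stretched. In that case $r(V)\in X_Q$, so \eqref{eq:gamma} and \eqref{eq:calm} give $R\gamma_Q\leq4Rw_Q+3R\sigma_V/K\leq4\sigma_U/K$. Thus $\eta_Q\geq c_P-5\sigma_U/K>\omega_u$, as needed.
\end{proof}

By monotonicity of the functions $f_v$, we always have $t(v)\geq T(v)$ and $d(v)\geq e(v)$. So resting vertices never receive a label. A moving vertex is {\it finished} once it has been scanned with the label $e(v)$, and {\it unfinished} before that. A finished vertex has $t(v)=T(v)$ and never becomes pending again.

\begin{lemma}\label{lem:inv}
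Every deadline given to the scheduler is at least $\tau$, and the following statements hold throughout.
\begin{enumerate}
\item[(a)] Every unfinished vertex $v\in U$ has $\tau\leq\chi_U(\omega_v)$.
\item[(b)] If $v\in U$ is scanned with a label $x>e(v)$, then the job is planned, and $\tau<\chi_U(\alpha_U(x))$ at that moment.
\item[(c)] If $U$ has an ordinary current job with label $x$, then $\chi_U(\theta)\leq\theta$ for all $\theta\leq\omega_U(x)$, and $\chi_U(\omega_u)\geq\omega_u$ for all unfinished $u\in U$. Moreover, $g_U>\sigma_U$ or $U$ is exposed.
\end{enumerate}
If some vertex is unfinished at the test of the while loop, then the scheduler holds a job.
\end{lemma}
\begin{proof}
We use induction over the calls of \textsc{Run} and \textsc{Schedule}. Initially $\tau=-\infty$.

{\it A call of \textsc{Run}.} Let $v$ be unfinished at the test of the loop. Follow $\pi$ from $v$ as long as the vertices are unfinished, and call the last such vertex $u$ the {\it witness} of $v$. Since $\pi(u)$ is resting or finished, $e(u)$ has been offered to $u$. So $u$ is pending with label $e(u)$, and its unit $U'$ has a current job with label at most $e(u)$. This proves the last assertion of the lemma.

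The deadline of that job is at most $\chi_{U'}(\omega_u)$. For a planned job this follows from $\phi_{U'}\leq\chi_{U'}$, and for an ordinary job from (c). The values $\chi(\omega)$ do not increase along the path from $v$ to $u$, by monotonicity within a unit and by Lemma \ref{lem:order} between units. The clock passes no deadline, so (a) is preserved.

Suppose that the call leads to a scan of $v\in U$ with a label $x>e(v)$. The witness of $v$ is pending with a label at most $e(v)<x$, so it is not in $U$. Hence the path to the witness has a vertex $v'\in U$ for which $u'=\pi(v')$ is unfinished and lies in another unit $U'$. By (a) and Lemma \ref{lem:order},
\[
\tau\leq\chi_{U'}(\omega_{u'})<\chi_U(\alpha_{v'})\leq\chi_U(\alpha_U(x)).
\]
An ordinary job would have $\tau\geq\alpha_U(x)\geq\chi_U(\alpha_U(x))$ by (c). This proves (b).

{\it A call of \textsc{Schedule}$(U)$.} Statement (c) persists when the label decreases or vertices become finished. So consider the creation of an ordinary job with vertex $v$ and label $x$. Let $P$ be the piece of $U$. One of the tests \eqref{eq:tests} fails.
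\begin{itemize}
\item If the first fails, then $e(v)<s_U-K\sigma_U$, so $g_U>\sigma_U$ by Lemma \ref{lem:est}(d). If $P$ is not stretched, this proves (c). Otherwise $U$ is exposed and $x$ is early. By Lemma \ref{lem:est}(d) again, every moving $u\in U$ has $\omega_u>c_P-K\gamma_P\geq\eta_P$.
\item If the second fails, let $\theta=\omega_U(x)$. By (a), $\phi_U(\theta)<\tau\leq\chi_U(\omega_v)\leq\chi_U(\theta)$.
\item If the third fails, then $v$ was scanned at a time $\tau'\leq\tau$ with a label $x'>x$. Let $\theta=\alpha_U(x')$. By (b), $\phi_U(\theta)\leq\tau'<\chi_U(\theta)$.
\end{itemize}
In the last two cases $\phi_U(\theta)<\chi_U(\theta)$. So $U$ is exposed and $\eta_P<\theta<c_P$, which implies that $x$ is early. Also $\tau\geq\phi_U(\theta)>\chi_U(\eta_P)$, so by (a) every unfinished $u\in U$ has $\omega_u>\eta_P$.

Thus in all remaining cases $U$ is exposed, $\omega_U(x)\leq c_P$, and $\omega_u>\eta_P$ for all unfinished $u\in U$. This gives (c).

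Finally, a planned deadline is at least $\tau$ by \eqref{eq:tests}. An ordinary deadline satisfies $\omega_U(x)\geq\chi_U(\omega_U(x))\geq\chi_U(\omega_v)\geq\tau$ by (c) and (a).
\end{proof}

\begin{lemma}\label{lem:compact}
All families are compact for $A=75K$ and a suitable $L=k^{O(k)}$.
\end{lemma}
\begin{proof}
By admissibility and \eqref{eq:range}, every planned window of a unit $U\in P$ has length between $\hs_U/15$ and $K\hs_U$. It lies within $4K\hs_U$ of $s_U$, where for a stretched piece we use $|s_U-c_P|\leq\sigma_U$. Lemma \ref{lem:groups} now shows that the planned families are compact.

By Lemma \ref{lem:inv}(b), an ordinary job with vertex $v\in U$ is run with the label $e(v)$. Its window has length $\lambda_v/5$, and by Lemma \ref{lem:est}(c) it lies within $3k^2\lambda_v$ of $T(r(U))$. If $U$ is exposed, then \eqref{eq:gamma} gives $\sigma_U<60\sigma_U/R^2+45Rg_U$. So in both cases of Lemma \ref{lem:inv}(c) we have $\sigma_U<50Rg_U$. By Lemma \ref{lem:est}(b), the length lies between $g_U/(45n)>0$ and $31Rg_U$. These bounds depend only on the root.
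\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a connected undirected graph with $n$ vertices and $m$ edges, and let $(p_v)$ be any distribution known to the cop. The optimal expected chase time and an optimal move at every vertex can be computed deterministically in $O(m+n\log\log n)$ time, with unit-cost arithmetic and comparisons on reals.
\end{theorem}
\begin{proof}
A planned job scans only a vertex that has never been scanned, and an ordinary job finishes its vertex. So every vertex is scanned at most twice. Each job either leads to a scan or is replaced by an ordinary job that does. Hence there are at most $4n$ jobs, the loop terminates, and every job is run.

By Lemma \ref{lem:inv}, no vertex is unfinished at the end. Resting vertices keep their correct initial values. Thus $t=T$, and the moves in the output are optimal.

The preprocessing takes $O(m+n\log k)$ time by Lemmas \ref{lem:build}, \ref{lem:pieces} and \ref{lem:groups}. All calls of \textsc{Offer} examine $O(m)$ edges and cause $O(m)$ label changes. Each unit keeps its pending vertices in a Fibonacci heap of size less than $k$, at an amortized cost of $O(1)$ per label change and $O(\log k)$ per scan. The scheduler receives $O(m)$ operations on $O(n)$ jobs in $O(n/k)$ families. By Lemmas \ref{lem:sched} and \ref{lem:compact} it takes $O(m+n\log k)$ time. Since $\log k=O(\log\log n)$, the theorem follows.
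\end{proof}

\end{document}
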